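\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=0.9in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\osc}{osc}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Leb}{Leb}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\Ac{\mathcal A}
\def\Cc{\mathcal C}
\def\Gc{\mathcal G}
\def\Lc{\mathcal L}
\def\Tc{\mathcal T}
\def\Wc{\mathcal W}
\def\eps{\epsilon}

\title{Entropy-Regularized Policy Iteration with Unbounded Actions:\\ Convergence up to Quadratic Growth and a Counterexample Just Beyond}
\author{Claude}
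\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the policy iteration algorithm (PIA) for discounted, entropy-regularized control of the drift of a uniformly nondegenerate diffusion, with data that are bounded in the state but not in the action. If the Hamiltonian grows at most quadratically in the gradient $p$, the PIA converges to the optimal value and policy at a doubly exponential rate. This holds in every dimension, for every discount rate and every initial guess with bounded gradient, with merely measurable drift and reward. The growth condition is sharp up to a logarithmic factor. For $dX=u\,dt+\sqrt2\,dW$ on the real line, we construct a smooth initial guess and a smooth, strictly convex cost, depending on the action alone, whose Hamiltonian is $O(p^2\ln^{10}|p|)$. The optimal value is zero and every iterate is smooth, yet the limit of the PIA is strictly negative at every state. The construction also applies to Howard's algorithm without regularization.
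\end{abstract}

\textbf{MSC (2020):} 93E20, 49M15, 35F21, 60H10
\smallskip

\textbf{Keywords:} policy iteration algorithm, entropy regularization, unbounded actions, quadratic growth, Newton's method.

\section{Introduction}
A {\it policy iteration algorithm} (PIA) alternates between computing the value of a policy and replacing that policy by one that is greedy for its value. The values can only increase, so they have a limit. The basic question is whether this limit is the optimal value.

For standard control of diffusions, affirmative answers are given, under various conditions, by Puterman \cite{P81}, Jacka and Mijatovi\'c \cite{JM}, and Kerimkulov et al.\ \cite{KSS}. The PIA is also Newton's method for the Hamilton--Jacobi--Bellman (HJB) equation; see Puterman and Brumelle \cite{PB}, and Gomes et al.\ \cite{GGKTZ} for recent convergence results on viscous Hamilton--Jacobi equations. A different iteration, built on auxiliary linear--quadratic problems, is analyzed by Possama\"i and Tangpi \cite{PT}.

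Under {\it entropy regularization}, formulated in continuous time by Wang et al.\ \cite{WZZ} as a model of exploration in reinforcement learning, the greedy policy is a Gibbs density. The first models had unbounded actions and Gaussian policies, and the PIA could be computed explicitly \cite{WZ20}. Huang, Wang and Zhou \cite{HWZ} proved its convergence for general nonlinear drift control. They assume smooth bounded data and a bounded action space satisfying a cone condition. The entropy of a Gibbs density then grows only logarithmically in the gradient of the value function, which leads to uniform estimates on the iterates.

That theorem has since been extended in several directions. Ma et al.\ \cite{MWZ} obtain a doubly exponential rate for a finite horizon or a large discount rate. Tran et al.\ \cite{TWZ} allow, for a large discount rate, either growth in the state or a small control on the diffusion. Uniformly elliptic controlled diffusion is treated by Miao \cite{Miao}, Deng et al.\ \cite{DWYZ}, and Wang and Zhou \cite{WZ27}. In \cite{HWZ} and in all of these extensions, the drift at a given state is {\it bounded over the actions}. This excludes the dynamics $dX=u\,dt+dW$ with $u\in\R^d$. Without such a bound, a steep iterate produces a large drift, which can produce a steeper iterate.

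In this paper, we determine, up to a logarithmic factor, how much growth of the Hamiltonian $H(x,p)$ the PIA tolerates. Throughout, only the drift is controlled, the noise is uniformly nondegenerate, and all bounds are uniform in the state.

Our first result, Theorem~\ref{thm:conv}, shows that $|H(x,p)|\le\Lambda(1+|p|^2)$ suffices for convergence. This covers drifts that are linear in the action with at least quadratic action costs, as well as the setting of \cite{HWZ}. It needs no cone condition, no continuity of the drift or reward, and no lower bound on the discount rate. The error contracts from the first iterate on, by a factor with no explicit dependence on the dimension, and values, gradients and policies converge doubly exponentially. In dimension one, Nagumo's condition is enough for the doubly exponential convergence; it allows $H=O(p^2\ln|p|)$.

Our second and main result, Theorem~\ref{thm:fail}, shows that the PIA can converge to the {\it wrong limit} when $H=O(p^2\ln^{10}|p|)$. In particular, no lower bound of order $|u|^q$ with $q<2$ on the action cost guarantees convergence. In the example, the state is one-dimensional, the noise is constant, and the drift is the action. The agent simply minimizes the discounted relative entropy of the policy with respect to a fixed log-concave density. That density is optimal, and the optimal value is zero. Nevertheless, all the iterates stay below one strictly negative function.

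It is classical that policy iteration can stop at a suboptimal policy in undiscounted problems whose Bellman equation has several solutions \cite{Bert}. Here the problem is discounted, the HJB equation has a constant solution, and the algorithm never stops. The iterates carry a narrow well, whose two sides are rebuilt in turn on ever smaller scales while its depth persists. Behind this lies the fact, known from Lasry and Lions \cite{LL}, that a superquadratic Hamiltonian allows a diffusion to be kept away from a boundary at bounded cost. We are not aware of an earlier example in which the exact PIA misses the optimal value in a smooth, discounted, nondegenerate drift control problem with bounded values.

Section~\ref{sec:setup} sets up the problem and the algorithm. Section~\ref{sec:conv} proves convergence. Section~\ref{sec:example} constructs the example and discusses its scope. Two elementary lemmas for the example are proved in Appendix~\ref{sec:app}.

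\subsection{Notation}
We write $\|\cdot\|$ for the supremum norm, $M^\top$ for the transpose of a matrix, and $|I|$ for the length of an interval. We set $\|w\|_{\Cc^1}:=\|w\|+\|Dw\|$. Let $\Wc$ be the set of $w:\R^d\to\R$ that satisfy $\|w\|_{\Cc^1}<\infty$ and belong to $W^{2,q}_{\rm loc}(\R^d)$ for all $q<\infty$. Relations involving second derivatives of such functions are understood almost everywhere. The relative entropy of two densities is $\KL(\varpi\|\nu):=\int\varpi\ln(\varpi/\nu)\,du$.

\section{The Setup and Preliminaries}\label{sec:setup}
Let $U\subseteq\R^\ell$ be a Borel set of positive, possibly infinite, Lebesgue measure. Fix $\rho,\lambda>0$ and Borel functions $b:\R^d\times U\to\R^d$, $r:\R^d\times U\to\R$ and $\sigma:\R^d\to\R^{d\times\bar d}$. The Hamiltonian and the Gibbs density are
\[
H(x,p):=\lambda\ln\int_U e^{(b(x,u)\cdot p+r(x,u))/\lambda}du,\qquad
\Gamma(x,p,u):=e^{(b(x,u)\cdot p+r(x,u)-H(x,p))/\lambda}.
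\]
The following is in force throughout the paper.

\begin{Assumption}\label{ass}
The function $\sigma$ is bounded and Lipschitz, and $\sigma\sigma^\top\ge\eta_0 I_d$ for some $\eta_0>0$. For each $P>0$, $H$ is bounded on $\R^d\times\{|p|\le P\}$.
\end{Assumption}

For a probability density $\varpi$ on $U$, the regularized reward is
\[
f(x,\varpi):=\int_U\big(r(x,u)-\lambda\ln\varpi(u)\big)\varpi(u)\,du=H(x,0)-\lambda\KL\big(\varpi\|\Gamma(x,0,\cdot)\big),
\]
which is well defined in $[-\infty,H(x,0)]$. We use the weak formulation. An {\it admissible relaxed control} from $x$ consists of a filtered probability space, a Brownian motion $W$, a progressively measurable density-valued process $\pi$, and a continuous adapted process $X$ with
\[
dX_t=\Big(\int_Ub(X_t,u)\pi_t(u)\,du\Big)dt+\sigma(X_t)\,dW_t,\qquad X_0=x,
\]
such that $V^\pi(x):=\E\int_0^\infty e^{-\rho t}f(X_t,\pi_t)\,dt>-\infty$. The optimal value is $V^*(x):=\sup_\pi V^\pi(x)$.

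\subsection{Policy Iteration Algorithm}
With $\Ac w:=\frac12\tr(\sigma\sigma^\top D^2w)$, the HJB equation reads
\begin{equation}\label{HJB}
\rho v=\Ac v+H(x,Dv).
\end{equation}
We consider the algorithm of \cite{HWZ}.
\begin{itemize}
\item Start from a continuously differentiable $v^0$ with $\|Dv^0\|<\infty$. For $n\ge1$, set
\begin{equation}\label{PIA}
\pi^n(x,u):=\Gamma(x,Dv^{n-1}(x),u),\qquad v^n:=V^{\pi^n}.
\end{equation}
\end{itemize}
The drift and the regularized reward under $\pi^n$ are
\begin{equation}\label{betaf}
\beta^n:=D_pH(\cdot,Dv^{n-1}),\qquad f^n:=H(\cdot,Dv^{n-1})-\beta^n\cdot Dv^{n-1}.
\end{equation}
We write $\Lc^n:=\Ac+\beta^n\cdot D-\rho$.

\subsection{Two Basic Lemmas}
Both lemmas are standard.

\begin{Lemma}\label{lem:gibbs}
The function $H$ is convex and smooth in $p$, and $D_pH$ and $D_p^2H$ are bounded on $\R^d\times\{|p|\le P\}$ for each $P$. If $f(x,\varpi)>-\infty$, then $b^\varpi:=\int_Ub(x,u)\varpi(u)\,du$ exists and
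\begin{equation}\label{gibbs}
b^\varpi\cdot p+f(x,\varpi)=H(x,p)-\lambda\KL\big(\varpi\|\Gamma(x,p,\cdot)\big)\le H(x,p)\qquad\forall p\in\R^d.
\end{equation}
\end{Lemma}

\begin{proof}
We have $\int_Ue^{b\cdot\xi/\lambda}\Gamma(x,p,u)\,du=e^{(H(x,p+\xi)-H(x,p))/\lambda}$. Thus $b$ has exponential moments under $\Gamma(x,p,\cdot)$, uniformly for $x\in\R^d$ and $|p|\le P$. Its mean is $D_pH$ and its covariance is $\lambda D_p^2H$, which proves the first claim. The entropy inequality $\int|b|\varpi\,du\le\KL(\varpi\|\nu)+\ln\int e^{|b|}\nu\,du$, with $\nu=\Gamma(x,0,\cdot)$, shows that $b^\varpi$ exists. Integrating $\lambda\ln(\Gamma(x,p,u)/\Gamma(x,0,u))=b\cdot p-H(x,p)+H(x,0)$ against $\varpi$ gives \eqref{gibbs}.
\end{proof}

\begin{Lemma}\label{lem:linear}
Let $\beta$ and $g$ be bounded Borel functions, and put $\Lc:=\Ac+\beta\cdot D-\rho$.
\begin{enumerate}[\normalfont(i)]
\item If $w\in\Wc$ and $\Lc w\le0$, then $w\ge0$.
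\item The equation $-\Lc w=g$ has a unique solution $w\in\Wc$. It equals $\E\int_0^\infty e^{-\rho t}g(X_t)\,dt$ for any weak solution of $dX=\beta(X)dt+\sigma(X)dW$ started at $x$.
\item There is $C_*$, depending only on $d$ and $\sigma$, such that
\begin{equation}\label{grad}
|Dw(x)|\le C_*\Big(\frac1a\osc_{B_a(x)}w+a\|g\|\Big)\qquad\text{whenever }0<a\le1\text{ and }a\|\beta\|\le1.
\end{equation}
In particular, $\|w\|_{\Cc^1}\le C\|g\|$, with $C$ depending only on $d,\sigma,\rho$ and an upper bound for $\|\beta\|$.
\end{enumerate}
\end{Lemma}

\begin{proof}
A weak solution $X$ exists by Girsanov's theorem. The It\^o--Krylov formula \cite[Section 2.10]{Kry}, applied to $e^{-\rho t}w(X_t)$, gives (i), the representation, and uniqueness.

For existence, solve the equation on increasing balls with zero boundary values. The solutions are bounded by $\|g\|/\rho$, and the interior $W^{2,q}$ estimate yields a bounded solution on $\R^d$; see \cite[Theorems 9.1, 9.11 and 9.15]{GT}. The function $y\mapsto w(x+ay)-w(x)$ solves, in the unit ball, an equation with drift bounded by $1$ and right-hand side bounded by $2a^2\|g\|$. The same interior estimate with $q>d$ and the Sobolev embedding give \eqref{grad}, and hence $w\in\Wc$.
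\end{proof}

\section{Policy Improvement and Convergence under Quadratic Growth}\label{sec:conv}
For $v^n\in\Wc$, define the residual $R^n:=\Ac v^n+H(\cdot,Dv^n)-\rho v^n$. Policy improvement requires no growth condition.

\begin{Proposition}\label{prop:improve}
For all $m,n\ge1$, the policy $\pi^n$ is admissible, $v^n\in\Wc$, $-\Lc^nv^n=f^n$, and
\begin{equation}\label{residual}
-\Lc^{n+1}(v^{n+1}-v^n)=R^n\ge0,\qquad -\Lc^m(v^m-v^n)\le R^n.
\end{equation}
The sequence $(v^n)_{n\ge1}$ increases to a limit $v^*$, and $M:=\sup_{n\ge1}\|v^n\|<\infty$. If $v^0\in\Wc$ and $R^0\ge0$, then also $v^1\ge v^0$.
\end{Proposition}

\begin{proof}
If $Dv^{n-1}$ is bounded, so are $\beta^n$ and $f^n$. Lemma~\ref{lem:linear} therefore gives the first three claims by induction. Now $-\Lc^m(v^m-v^n)=\Lc^mv^n+f^m$. By \eqref{gibbs}, this is at most $R^n$, with equality for $m=n+1$. The choice $m=n$ gives $R^n\ge0$. Monotonicity follows from Lemma~\ref{lem:linear} (i), also for $n=0$ under the stated condition. Finally, $v^1\le v^n\le\|H(\cdot,0)\|/\rho$.
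\end{proof}

We will prove $v^*=V^*$ under either of the following conditions.
\begin{itemize}
\item[(Q)] There is $\Lambda\ge1$ such that $|H(x,p)|\le\Lambda(1+|p|^2)$ for all $x,p$.
\item[(N)] $d=1$ and $H(x,p)\le\Psi(|p|)$ for a continuous $\Psi\ge1$ with $\int_1^\infty y\,dy/\Psi(y)=\infty$.
\end{itemize}

\begin{Remark}
Condition (Q) holds if $b$ and $r$ are bounded and $\Leb(U)<\infty$. It also holds if $U=\R^\ell$, $|b|\le C(1+|u|)$, $r\le C-|u|^2/C$, and $r\ge-C$ for $|u|\le1$. Condition (N) is that of Nagumo \cite{Nag}.
\end{Remark}

\subsection{The Plan}
In \cite{HWZ}, uniform derivative bounds come first and convergence follows by compactness. Under (Q), the estimate \eqref{grad} only gives $\|Dv^{n+1}\|\le C(1+\|Dv^n\|)$, which allows exponential growth. We therefore reverse the order.
\begin{itemize}
\item[1.] Prove that $v^n\to v^*$ uniformly, without any uniform bound on the derivatives.
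\item[2.] Deduce that late iterates have small local oscillation, so that \eqref{grad} becomes a contraction.
\item[3.] Pass to the limit in the equation, and obtain the rate from Taylor's formula.
\end{itemize}

\subsection{Bounding the Error by One Improvement}
Under (Q), taking $p=\beta^j/(2\Lambda)$ in \eqref{gibbs} gives
\begin{equation}\label{coercive}
f^j\le\Lambda-\frac{|\beta^j|^2}{4\Lambda}\qquad\forall j\ge1.
\end{equation}
Since the values are bounded, all the drifts have uniformly bounded expected energy. This suggests that the laws of the controlled processes are uniformly comparable, as in the theory of BMO martingales \cite{Kaz}. We obtain the comparison from an explicit supersolution, using the exponential transform familiar from quadratic equations \cite{Kob}. The idea of comparing the error with the improvement at the same state appears, for bounded actions, in \cite{WZ27}, following \cite{DWYZ}.

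\begin{Proposition}\label{prop:key}
Suppose that \eqref{coercive} holds. There are $\theta\in(0,1)$ and $C\ge1$, depending only on $\rho,\eta_0,\Lambda$ and an upper bound for $M$, such that for all $n\ge1$ and $x\in\R^d$,
\begin{equation}\label{key}
(v^*-v^n)(x)\le C\,\|v^{n+1}-v^n\|^{1-\theta}\,(v^{n+1}-v^n)(x)^\theta.
\end{equation}
Consequently, $\|v^*-v^{n+1}\|\le(1-\kappa)\|v^*-v^n\|$ with $\kappa:=(2C)^{-1/\theta}$.
\end{Proposition}

\begin{proof}
Fix $m>n$. Put $\Gc:=\Ac+\beta^m\cdot D$ and $\delta:=\beta^m-\beta^{n+1}$.

Step 1. We construct a bounded function $\phi$ such that $\Gc\phi$ controls $|\delta|^2$. By \eqref{coercive},
\[
\Ac v^j+\beta^j\cdot Dv^j=\rho v^j-f^j\ge\frac{|\beta^j|^2}{4\Lambda}-C_1,\qquad C_1:=\rho M+\Lambda.
\]
Let $k:=16\Lambda/\eta_0$ and $\phi_j:=e^{k(v^j+M)}\in[1,e^{2kM}]$. Young's inequality gives
\[
|\delta\cdot Dv^{n+1}|\le\frac{|\beta^m|^2+|\beta^{n+1}|^2}{8\Lambda}+\frac k4|\sigma^\top Dv^{n+1}|^2.
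\]
Hence
\begin{align*}
\Gc\phi_{n+1}&\ge k\phi_{n+1}\Big(\frac{|\beta^{n+1}|^2-|\beta^m|^2}{8\Lambda}+\frac k4|\sigma^\top Dv^{n+1}|^2-C_1\Big),\\
\Gc\phi_m&\ge k\phi_m\Big(\frac{|\beta^m|^2}{4\Lambda}+\frac k2|\sigma^\top Dv^m|^2-C_1\Big).
\end{align*}
Set $\phi:=\phi_{n+1}+e^{2kM}\phi_m$. As $e^{2kM}\phi_m\ge\phi_{n+1}\ge1$, there are $c_2,C_2>0$, depending only on $\rho,\eta_0,\Lambda,M$, such that
\begin{equation}\label{phi}
0\le\phi\le C_2,\qquad\Gc\phi\ge c_2\big(|\delta|^2+|\sigma^\top D\phi|^2\big)-C_2.
\end{equation}

Step 2. We construct the supersolution. Let $K:=1+C_2+2C_2/\rho$ and $g:=K-\phi$, so that $1+2C_2/\rho\le g\le K$. For $\varepsilon>0$, put $w:=v^{n+1}-v^n+\varepsilon$ and $Y:=|\sigma^\top Dw|/w$. By \eqref{residual}, $(\rho-\Gc)w\ge R^n-\delta\cdot Dw$. For $0<\theta\le1/2$, the function $gw^\theta$ belongs to $\Wc$, and
\begin{align*}
(\rho-\Gc)(gw^\theta)
&=\theta gw^{\theta-1}(\rho-\Gc)w+w^\theta\Big((1-\theta)\rho g+\frac{\theta(1-\theta)}2gY^2+\Gc\phi+\theta\,\frac{\sigma^\top D\phi\cdot\sigma^\top Dw}{w}\Big)\\
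&\ge\theta w^{\theta-1}R^n+w^\theta\Big(C_2+\Gc\phi+\frac\theta4Y^2-\theta YZ\Big),
\end{align*}
where $Z:=K\eta_0^{-1/2}|\delta|+|\sigma^\top D\phi|$. We have $Y^2/4-YZ\ge-Z^2$ and $Z^2\le(1+K^2/\eta_0)(|\delta|^2+|\sigma^\top D\phi|^2)$. Take $\theta:=\min\{1/2,\,c_2/(1+K^2/\eta_0)\}$. By \eqref{phi}, the last bracket is then nonnegative, so
\[
-\Lc^m(gw^\theta)\ge\theta\|w\|^{\theta-1}R^n.
\]
The second relation in \eqref{residual} and Lemma~\ref{lem:linear} (i) now give $v^m-v^n\le(K/\theta)\|w\|^{1-\theta}w^\theta$. Letting $\varepsilon\to0$ and $m\to\infty$ proves \eqref{key}.

Step 3. Let $e:=\|v^*-v^n\|$, so that $\|v^{n+1}-v^n\|\le e$. At points where $v^*-v^n\ge e/2$, \eqref{key} gives $v^{n+1}-v^n\ge\kappa e$. At all other points, $v^*-v^{n+1}\le e/2\le(1-\kappa)e$.
\end{proof}

\subsection{Gradient Estimates}
\begin{Proposition}\label{prop:lip}
Under (Q) or (N), we have $\sup_n\|Dv^n\|<\infty$ and $\|v^*-v^n\|\to0$.
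\end{Proposition}

\begin{proof}
Assume (Q). Uniform convergence follows from Proposition~\ref{prop:key}. Let $P_n:=1+\|Dv^n\|$. Convexity of $H$ over a segment of length $1+|p|$ gives $|D_pH|\le5\Lambda(1+|p|)$. Hence
\begin{equation}\label{coeff}
\|\beta^{n+1}\|\le5\Lambda P_n,\qquad\|f^{n+1}\|\le6\Lambda P_n^2.
\end{equation}
For $n\ge N\ge1$, the oscillation of $v^{n+1}$ on a ball of radius $a$ is at most $\|v^*-v^N\|+2aP_N$. Applying \eqref{grad} with $a=\alpha/P_n$, where $0<\alpha\le1/(5\Lambda)$, we obtain
\[
P_{n+1}\le1+2C_*P_N+C_*\Big(\frac{\|v^*-v^N\|}\alpha+6\Lambda\alpha\Big)P_n.
\]
Choose $\alpha$, and then $N$, so that the coefficient of $P_n$ is at most $1/2$. It follows that $(P_n)$ is bounded.

Assume (N), and let $v=v^n$ with $n\ge1$. Since $R^n\ge0$, we have $v''\ge-C\Psi(|v'|)$ with $C$ independent of $n$. Suppose that $v'(x_0)=P>1$. As $v$ is bounded, there is a first $x_1>x_0$ with $v'(x_1)=1$. Integrating $-v'v''/\Psi(v')\le Cv'$ over $[x_0,x_1]$ gives $\int_1^Py\,dy/\Psi(y)\le2CM$, which bounds $P$. Negative slopes are bounded by reflection. The functions $\beta^j$ and $f^j$ are therefore uniformly bounded, so \eqref{coercive} holds for some $\Lambda$ and Proposition~\ref{prop:key} applies.
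\end{proof}

\subsection{Reaching the Optimal Value}
\begin{Theorem}\label{thm:conv}
Let Assumption~\ref{ass} hold, together with (Q) or (N). For every continuously differentiable $v^0$ with $\|Dv^0\|<\infty$, the PIA \eqref{PIA} has the following properties.
\begin{enumerate}[\normalfont(i)]
\item $v^*=V^*$, this function is the unique solution of \eqref{HJB} in $\Wc$, and $\pi^*(x,u):=\Gamma(x,DV^*(x),u)$ is optimal.
\item There are $C>0$ and $\gamma\in(0,1)$ such that, for all $n\ge1$,
\[
\|V^*-v^n\|_{\Cc^1}+\sup_{x\in\R^d}\int_U|\pi^*(x,u)-\pi^n(x,u)|\,du\le C\gamma^{2^n}.
\]
\item Under (Q), $\|V^*-v^{n+1}\|\le(1-\kappa)\|V^*-v^n\|$ for all $n\ge1$, where $\kappa>0$ depends only on $\rho,\eta_0,\Lambda$ and $\|Dv^0\|$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Put $w^n:=v^{n+1}-v^n$. The equation for $v^{n+1}$, Proposition~\ref{prop:lip} and Lemma~\ref{lem:gibbs} give
\begin{equation}\label{taylor}
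0\le R^{n+1}=H(\cdot,Dv^{n+1})-H(\cdot,Dv^n)-D_pH(\cdot,Dv^n)\cdot Dw^n\le C|Dw^n|^2.
\end{equation}
In particular, the residuals are uniformly bounded, as are the drifts. By \eqref{residual} and \eqref{grad}, $\|Dw^n\|\le C(\|w^n\|/a+a)$ for all small $a$, so $\|w^n\|_{\Cc^1}\to0$. Lemma~\ref{lem:linear} (iii) and \eqref{taylor} also give $\|w^{n+1}\|_{\Cc^1}\le C\|w^n\|_{\Cc^1}^2$. Hence $\|v^*-v^n\|_{\Cc^1}\le C\gamma^{2^n}$ for some $\gamma<1$, and $R^n\to0$ uniformly. The $v^n$ are bounded in every $W^{2,q}_{\rm loc}$, so $v^*$ belongs to $\Wc$ and solves \eqref{HJB}.

Let $v\in\Wc$ be any solution of \eqref{HJB}, and consider an admissible control with drift $b_t$. We claim that It\^o's formula holds for $v(X_t)$, with $\Ac v$ represented by $\rho v-H(\cdot,Dv)$. Under (N), $v'$ is Lipschitz, and the claim follows from the It\^o--Tanaka and occupation time formulas. Under (Q), \eqref{gibbs} gives $|b_t|^2\le4\Lambda(\Lambda-f(X_t,\pi_t))$, so $\int_0^T|b_t|^2dt<\infty$ a.s. Up to the time when this integral reaches a given level, an equivalent change of measure removes the drift, and the It\^o--Krylov formula applies. This proves the claim.

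As $\sigma^\top Dv$ is bounded, \eqref{gibbs} now yields
\[
v(x)\ge\E\Big[e^{-\rho T}v(X_T)+\int_0^Te^{-\rho t}f(X_t,\pi_t)\,dt\Big].
\]
Letting $T\to\infty$ gives $v\ge V^*$. By Lemma~\ref{lem:linear} (ii), $v$ is the value of the policy $\Gamma(x,Dv(x),\cdot)$. This proves (i).

By \eqref{gibbs} and Taylor's formula, $\KL(\pi^n(x,\cdot)\|\pi^*(x,\cdot))\le C\|DV^*-Dv^{n-1}\|^2$. Pinsker's inequality completes (ii), with $\sqrt\gamma$ in place of $\gamma$. Finally, \eqref{coeff} gives $M\le6\Lambda(1+\|Dv^0\|)^2/\rho$, so (iii) follows from Proposition~\ref{prop:key}.
\end{proof}

\section{An Example of Convergence to a Suboptimal Value}\label{sec:example}
In this section, $d=\bar d=\ell=1$ and
\begin{equation}\label{model}
U=\R,\qquad b(x,u)=u,\qquad\sigma=\sqrt2,\qquad r(x,u)=-L(u),\qquad\rho=\lambda=1,
\end{equation}
where $L$ is convex and superlinear and $\nu:=e^{-L}$ is a probability density. Then $f(x,\varpi)=-\KL(\varpi\|\nu)$. Hence $V^*\equiv0$, and the constant policy $\nu$ is optimal. The Hamiltonian $H(p)=\ln\int e^{up-L(u)}du$ satisfies $H(0)=0$. One step of the PIA sends $w$ to the solution $\tilde w\in\Wc$ of
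\begin{equation}\label{newton}
\tilde w=\tilde w''+H(w')+H'(w')(\tilde w'-w').
\end{equation}

\subsection{The Mechanism}
The following description is only a guide to the proof. We choose $H$ close to a piecewise linear function with widely separated corners. Where the drift $H'(w')$ is large, \eqref{newton} replaces the slope $w'$ by the zero of the tangent to $H$ at $w'$. In absolute value, this zero lies just below the last corner that $w'$ has passed. A slope slightly above a corner thus survives one iteration almost unchanged, and collapses in the next.

Suppose that $w$ has a deep well with a flat bottom. Let the slope of its left side be just below a corner, and that of its right side just above one. The next policy pushes the state out of the well on both sides. Leaving to the left is now almost free, while leaving to the right still costs the full depth. On the bottom, the drift is negligible, so $\tilde w$ interpolates linearly between these two outcomes. The old bottom therefore becomes a new, much steeper left side. If $H$ has a corner just below this new slope, we are back in the initial situation, reflected and on a smaller scale. A fixed point argument will put every corner in the required place.

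\subsection{A Family of Costs}
Let $u_k:=(k!)^2$ and $\eps_k:=(-1)^k$. The corners are given by a sequence
\[
\tau=(\tau_k)_{k\ge8}\in\Tc_0:=\prod_{k\ge8}\Big[\frac{u_{k-5}}{\ln k},\,u_{k-5}\Big],
\]
and $\Tc_0$ carries the product topology. Put $\tau_6=\tau_7:=0$, $a_8=a_9:=0$, and $a_k:=u_{k-2}$ for $k\ge10$. Note that $\tau_k>\tau_{k-2}$. With $y_k(u):=(\tau_k-\tau_{k-2})(\eps_ku-a_k)$, define
\begin{equation}\label{Ldef}
L_0(u):=\sum_{k\ge8}y_k(u)^+,\qquad L(u):=c_\tau+\sum_{k\ge8}2^{-k}\ln\big(1+e^{2^ky_k(u)}\big),
\end{equation}
where $c_\tau$ is chosen so that $\int e^{-L}du=1$. Thus $L_0$ is convex and piecewise linear, with slope $\eps_k\tau_k$ for $a_k<\eps_ku<u_k$, and $L$ is a smoothed version of it. Set
\[
s_k:=\frac{L_0(\eps_ku_k)}{u_k},\qquad Z_k:=[\tau_k+1,\tau_{k+2}-1],\qquad\psi(p):=1+\frac{p^2}{16}\ln^2(1+p^2).
\]

\begin{Lemma}\label{lem:H}
There is an absolute constant $C_0\ge1$ such that the following hold for all $\tau\in\Tc_0$.
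\begin{enumerate}[\normalfont(i)]
\item $L$ is smooth, $L''>0$, and
\[
\frac{u^2}{C_0\ln^{10}(e+|u|)}-C_0\le L(u)\le\frac{C_0u^2}{\ln^5(e+|u|)}+C_0.
\]
\item $\psi(p)-C_0\le H(p)\le C_0(1+p^2)\ln^{10}(e+|p|)$ for all $p$, and $|H'|\le C_0$ on $[-1,1]$.
\item If $k\ge10$ and $\eps_kp\in Z_k$, then $|H'(p)-\eps_ku_k|\le C_0$ and $|H(p)-u_k(|p|-s_k)|\le C_0\tau_{k+2}$.
\item $H$ and $H'$ depend continuously on $\tau$, locally uniformly in $p$.
\end{enumerate}
\end{Lemma}

See Appendix~\ref{sec:app} for the proof. We now fix
\[
M_0:=\int_0^\infty\frac{y\,dy}{\psi(y)}<\infty,\qquad\Theta:=C_0+M_0+5,\qquad m_k:=u_{k-5}\min\Big\{\frac12,\frac\Theta{\ln k}\Big\},\qquad\omega_k:=\frac{4\ln k}{u_k},
\]
and restrict $\tau$ to $\Tc:=\prod_{k\ge8}[m_k,2m_k]\subset\Tc_0$. From now on, the symbols $O$, $o$ and $\asymp$ refer to the index tending to infinity. They are uniform in $\tau\in\Tc$ and in the functions considered. We have
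\begin{equation}\label{scales}
\frac{u_{k+1}}{u_k}\asymp\frac{\tau_{k+1}}{\tau_k}\asymp k^2,\qquad\tau_{k+5}\asymp\frac{u_k}{\ln k},\qquad m_{k+5}\,\omega_k\to4\Theta,\qquad\tau_k-s_k\asymp\frac{\tau_k}{k^4}.
\end{equation}
The last relation follows from $\tau_k-s_k=(u_{k-2}/u_k)(\tau_k-s_{k-2})$ and $0<s_{k-2}\le\tau_{k-2}$. Also $\ln\tau_k\asymp k\ln k$, so $\tau_k$ and $\tau_k-s_k$ grow faster than every power of $k$.

\subsection{Wells and Their Reproduction}
\begin{Definition}
Let $\tau\in\Tc$ and $n\ge20$. A twice continuously differentiable $w$ has a {\em well of order $n$} if there are compact intervals $I_1,G_1,I_2,G_2,I_3,G_3,I_4$, adjacent in this order along the direction $\eps_{n+1}$, such that $p:=\eps_{n+1}w'$ satisfies the following.
\begin{itemize}
\item[\rm(W1)] On $G_1,G_2,G_3$, the function $p$ is within distance $1$ of $-\tau_n,\tau_{n+1},\tau_{n+3}$, respectively. Moreover,
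\begin{align*}
&-p\in Z_n\ \text{ on }I_1,&&-\tau_n+1\le p\le\tau_{n+1}-1\ \text{ on }I_2,\\
&p\in Z_{n+1}\ \text{ on }I_3,&&\tau_{n+3}+1\le p\le(1+2n^{-3/2})\tau_{n+3}\ \text{ on }I_4.
\end{align*}
\item[\rm(W2)] $|G_i|\le1/(u_n\tau_n)$ for $i=1,2,3$, and
\[
|I_1|\le2\omega_{n-3},\qquad\frac{|I_2|}{\omega_{n-1}}\in[0.98,1.02],\qquad\frac{|I_3|}{\omega_n}\in[0.99,1.01],\qquad|I_4|\le2\omega_{n-2}.
\]
\item[\rm(W3)] $\int_{I_2}|H'(w')|\,dx\le n^{-7/4}$.
\item[\rm(W4)] Let $I$, called the well, be the union of the seven intervals, and let $A$ be the endpoint of $I$ that lies in $I_1$. Then $w\ge-\Theta+n^{-1/4}$ outside the interior of $I$, and
\[
w(A)+\int_{I_4}p\,dx\ge5\Theta+n^{-1/4}.
\]
\end{itemize}
\end{Definition}

Here $I_1$ is the side about to collapse, $I_2$ is the bottom, and $I_4$ is the side that will survive. The interval $I_3$ will be the next bottom. The $G_i$ are the very short intervals on which $w'$ passes a corner.

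\begin{Lemma}\label{lem:start}
For every sufficiently large odd $n$, there is a smooth $v^0$ with compactly supported derivative and $-7\Theta\le v^0\le0$ that has the following property. For all $\tau\in\Tc$ with $\tau_k=m_k$ for $8\le k\le n+3$, the function $v^0$ has a well of order $n$ and satisfies $(v^0)''+H((v^0)')\ge v^0$.
\end{Lemma}

This is also proved in Appendix~\ref{sec:app}. To measure the slope of a well in a way that depends continuously on $w$, fix a continuous $\chi:\R\to[0,1]$ with $\chi=1$ on $(-\infty,-2\Theta]$ and $\chi=0$ on $[-\Theta,\infty)$. Put
\[
S(w):=\sup_{x\in\R}|w'(x)|\,\chi(w(x)).
\]

\begin{Proposition}\label{prop:step}
The following holds for all sufficiently large $n$ and all $\tau\in\Tc$. Suppose that $w$ has a well of order $n$, that $\tilde w$ solves \eqref{newton}, and that $-7\Theta\le w\le\tilde w\le0$. Then
\[
\tau^\sharp:=\big(1-(n+1)^{-3/2}\big)S(\tilde w)\in[m_{n+4},2m_{n+4}].
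\]
If $\tau_{n+4}=\tau^\sharp$, then $\tilde w$ has a well of order $n+1$ contained in the well of $w$.
\end{Proposition}

\begin{proof}
We treat odd $n$; the even case is its mirror image. Thus $p=w'$ and the intervals are ordered from left to right. Write $I=[A,E]$, $z:=\tilde w'$ and $J:=\int_{I_4}p\,dx$. By (W4) and the bounds on $w$, we have $5\Theta\le J\le7\Theta$. Equation \eqref{newton} becomes
\begin{equation}\label{ode}
z'=-H'(p)z+c(p)+\tilde w,\qquad c(p):=pH'(p)-H(p).
\end{equation}
Convexity, $H(0)=0$ and Lemma~\ref{lem:H} (ii) give $0\le c(p)\le|pH'(p)|+C_0$.

Step 1. We describe $z$ on each interval. By \eqref{ode}, (W1) and (W3),
\[
\osc_{I_2}z\le n^{-7/4}\Big(\sup_{I_2}|z|+\tau_{n+1}\Big)+o(1).
\]
Let $-h$ be the mean of $z$ over $I_2$. Since $|h|\le7\Theta/|I_2|=O(\tau_{n+4})$, it follows that
\begin{equation}\label{flat}
z=-h+O(n^{-7/4}\tau_{n+4})\quad\text{on }I_2.
\end{equation}
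On the part of $I$ to the right of $I_2$, we have $H'(p)\ge1$ and $H(p)\ge0$. There, \eqref{ode} gives $z'<0$ when $z>p$, and $z'>0$ when $z<-7\Theta$. The mirror statement holds to the left of $I_2$. Hence $z=O(\tau_{n+4})$ on all of $I$.

By Lemma~\ref{lem:H} (iii) and the monotonicity of $H'$, we have $|H'(p)|=O(u_{n+3})$ on $I$. Therefore $z'=O(u_{n+3}\tau_{n+4})$, and (W2) and \eqref{scales} give
\begin{equation}\label{gaps}
\osc_{G_i}z=O(n^{14}),\qquad i=1,2,3.
\end{equation}
In particular, \eqref{flat} holds on $G_1\cup I_2\cup G_2$.

On $I_1,I_3,I_4$, apply Lemma~\ref{lem:H} (iii) with $k=n,n+1,n+3$, respectively. Since $\tau_{n+4}+\tau_{k+2}=o(u_k)$, equation \eqref{newton} gives
\begin{equation}\label{relax}
z'=-u_k\big(\eps_kz-s_k+o(1)\big).
\end{equation}
Let $y$ be the endpoint of the interval that is closest to $I_2$. Equation \eqref{relax} is stable in the direction away from $y$, so on that interval
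\begin{equation}\label{explicit}
z(x)=\eps_ks_k+\big(z(y)-\eps_ks_k\big)e^{-u_k|x-y|}+o(1).
\end{equation}
Now $u_{n+1}|I_3|\ge n^2$, while $\ln\tau_{n+4}=O(n\ln n)$. Hence $z=s_{n+1}+o(1)$ at the right end of $I_3$. By \eqref{gaps} and \eqref{scales},
\begin{equation}\label{below}
0<z=s_{n+1}+O(n^{14})<\tau_{n+1}-1\quad\text{on }G_3.
\end{equation}

Step 2. We determine $h$. From \eqref{explicit}, (W2) and \eqref{scales},
\begin{align}
\int_{I_1}|z|\,dx&=O\big(\tau_n\omega_{n-3}+\tau_{n+4}/u_n\big)=O(n^{-2}),\label{I1}\\
\int_{I_3}|z|\,dx&=O\big(\tau_{n+1}\omega_n+\tau_{n+4}/u_{n+1}\big)=O(n^{-4}),\notag\\
\int_{I_4}z\,dx&=\big(s_{n+3}+o(1)\big)|I_4|+O(\tau_{n+3}/u_{n+3})=J+O(n^{-3/2}).\notag
\end{align}
The last equality uses $p=s_{n+3}(1+O(n^{-3/2}))$ on $I_4$. The integrals of $|z|$ over the $G_i$ are $O(n^8/u_n)$. Adding up,
\[
\tilde w(E)-\tilde w(A)=-h|I_2|+J+O(n^{-3/2}).
\]
We have $\tilde w(A)\ge w(A)$ and $n^{-1/4}-(n+1)^{-1/4}\asymp n^{-5/4}$. So (W4) implies, for large $n$,
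\begin{equation}\label{depth}
\tilde w(E)+h|I_2|\ge5\Theta+(n+1)^{-1/4}.
\end{equation}
Since $-7\Theta\le\tilde w\le0$, we get $5\Theta\le h|I_2|\le7\Theta$. By (W2) and $m_{n+4}\,\omega_{n-1}\to4\Theta$, this gives $1.2\le h/m_{n+4}\le1.8$.

By \eqref{flat}--\eqref{below}, $|z|\le h(1+O(n^{-7/4}))$ on $I$. Outside $I$, we have $\tilde w\ge w\ge-\Theta$, so $\chi(\tilde w)=0$. At the right end of $I_2$, we have $\tilde w\le-h|I_2|\le-5\Theta$, so $\chi(\tilde w)=1$. Hence $S(\tilde w)=h(1+O(n^{-7/4}))$, which proves the first assertion.

Step 3. Assume that $\tau_{n+4}=\tau^\sharp$. We define the new intervals and verify (W1). On $I_2\cup G_2$,
\[
-z=\tau_{n+4}\big(1+(n+1)^{-3/2}+O(n^{-7/4})\big)\in\big[\tau_{n+4}+2,\ (1+2(n+1)^{-3/2})\tau_{n+4}\big].
\]
On $I_3$, \eqref{relax} shows that $z'>0$ whenever $z\le s_{n+1}-1$. Thus $z$ takes each of the values
\[
-\tau_{n+4}-1,\qquad-\tau_{n+4}+1,\qquad-\tau_{n+2}-1,\qquad-\tau_{n+2}+1
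\]
exactly once in $I_3$, at points $x_1<x_2<x_3<x_4$. Also $z\le s_{n+1}+o(1)$ on $I_3$.

On $I_4$, we have $z'>0$ whenever $z\le s_{n+3}-1$. Moreover, $u_{n+3}|I_4|\ge u_{n+3}J/(2\tau_{n+3})\to\infty$. By \eqref{explicit} and \eqref{below}, $z$ takes each of the values $\tau_{n+1}-1$ and $\tau_{n+1}+1$ exactly once in $I_4$, at points $x_5<x_6$. Also $z\le s_{n+3}+o(1)\le\tau_{n+3}-1$ on $I_4$.

Let $x_0$ be the left end of $I_2$. From right to left, define
\begin{gather*}
\tilde I_1:=[x_6,E],\qquad\tilde G_1:=[x_5,x_6],\qquad\tilde I_2:=[x_4,x_5],\qquad\tilde G_2:=[x_3,x_4],\\
\tilde I_3:=[x_2,x_3],\qquad\tilde G_3:=[x_1,x_2],\qquad\tilde I_4:=[x_0,x_1].
\end{gather*}
The bounds just obtained are exactly (W1) of order $n+1$ for $\eps_{n+2}\tilde w'=-z$.

Step 4. We verify (W2)--(W4). By \eqref{relax}, $z'\ge u_{n+1}\tau_{n+2}$ on each $\tilde G_i$. Hence $|\tilde G_i|\le2/(u_{n+1}\tau_{n+2})\le1/(u_{n+1}\tau_{n+1})$. Integrating \eqref{relax} gives
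\[
|\tilde I_3|=\frac{\ln(\tau_{n+4}/\tau_{n+2})+o(1)}{u_{n+1}}=(1+o(1))\,\omega_{n+1}.
\]
In the same way, the part of $I_3$ on which $z\le0$ has length $O(\omega_{n+1})$, and the part of $I_4$ to the left of $x_5$ has length $O(1/u_{n+3})$. Therefore
\[
|\tilde I_2|=(1+o(1))|I_3|,\qquad|\tilde I_4|=(1+o(1))|I_2|,\qquad|\tilde I_1|\le|I_4|,
\]
which proves (W2).

On the part of $\tilde I_2$ where $z\le0$, we have $z\ge-\tau_{n+2}+1$, so $|H'(z)|\le u_n+C_0$. On the rest of $\tilde I_2$, we have $0\le z\le\tau_{n+1}-1$, so $|H'(z)|\le u_{n-1}+C_0$. Thus
\[
\int_{\tilde I_2}|H'(z)|\,dx=O(u_n\omega_{n+1}+u_{n-1}\omega_n)=O(n^{-2}\ln n),
\]
which proves (W3).

The new well is $[x_0,E]$. Outside the interior of $I$, we have $\tilde w\ge w\ge-\Theta+n^{-1/4}$. On $I_1\cup G_1$, \eqref{I1} gives $\tilde w\ge\tilde w(A)-O(n^{-2})\ge-\Theta+(n+1)^{-1/4}$. Finally, $E$ is the endpoint of the new well that lies in $\tilde I_1$, and $\int_{\tilde I_4}(-z)\,dx\ge h|I_2|$. So \eqref{depth} completes (W4).
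\end{proof}

\subsection{Missing the Optimal Value}
\begin{Theorem}\label{thm:fail}
There exist a smooth function $L$ with $L''>0$ and $\int e^{-L}du=1$, and a smooth function $v^0$ with compactly supported derivative, such that problem \eqref{model} has the following properties.
\begin{enumerate}[\normalfont(i)]
\item For some $C>0$ and all $u,p\in\R$,
\[
\frac{u^2}{C\ln^{10}(e+|u|)}-C\le L(u)\le C(1+u^2),\qquad|H(p)|\le C(1+p^2)\ln^{10}(e+|p|).
\]
\item $V^*\equiv0$. Every policy of the PIA \eqref{PIA} is admissible, every $v^n$ is smooth with $\|v^n\|_{\Cc^1}<\infty$, and $v^0\le v^1\le\cdots$.
\item There are $x_*\in\R$ and $\kappa>0$ such that
\[
\lim_{n\to\infty}v^n(x)\le-\kappa e^{-|x-x_*|/\kappa}<V^*(x)\qquad\forall x\in\R.
\]
\end{enumerate}
\end{Theorem}

\begin{proof}
Fix an odd $N$ so large that Lemma~\ref{lem:start} holds for $n=N$ and Proposition~\ref{prop:step} holds for all $n\ge N$. Let $v^0$ be given by Lemma~\ref{lem:start}, and put
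\[
\Tc_N:=\{\tau\in\Tc:\ \tau_k=m_k\text{ for }8\le k\le N+3\}.
\]
For $\tau\in\Tc_N$, let $v^j_\tau$ be the iterates for the cost \eqref{Ldef}, started from $v^0$. They solve linear ordinary differential equations with smooth coefficients. Lemma~\ref{lem:H} and Proposition~\ref{prop:improve} therefore give (i) and (ii) for every such $\tau$. In particular, $-7\Theta\le v^j_\tau\le0$.

Step 1. We choose $\tau$. For each $j$, the map $\tau\mapsto v^j_\tau$ is continuous in the $\Cc^1$ norm. Indeed, if this holds for $j-1$, then by Lemma~\ref{lem:H} (iv) the coefficients \eqref{betaf} are continuous in $\tau$ in the supremum norm. Lemma~\ref{lem:linear} (iii), applied to the difference of two solutions, gives the claim for $j$. Hence $\tau\mapsto S(v^j_\tau)$ is continuous.

Define $F:\Tc_N\to\Tc_N$ by letting $F(\tau)_{N+j+3}$, for $j\ge1$, be the point of $[m_{N+j+3},2m_{N+j+3}]$ nearest to
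\[
\big(1-(N+j)^{-3/2}\big)S(v^j_\tau).
\]
This is a continuous map of a compact convex subset of a locally convex space into itself. By the Schauder--Tychonoff theorem, it has a fixed point $\tau$. We fix this $\tau$ and drop it from the notation.

Step 2. We show that $v^j$ has a well of order $N+j$ for every $j\ge0$, and that these wells are nested. The case $j=0$ is Lemma~\ref{lem:start}. Given the case $j$, apply Proposition~\ref{prop:step} with $n=N+j$, $w=v^j$ and $\tilde w=v^{j+1}$. Its first assertion shows that $F(\tau)_{n+4}=\tau^\sharp$. Hence $\tau_{n+4}=\tau^\sharp$, and its second assertion gives the case $j+1$.

By (W2), the wells shrink to a point $x_*$. By (W4) and $v^j\le0$, the $j$-th well contains a point $y_j$ with $v^j(y_j)\le-5\Theta$. For $j\ge n$, monotonicity gives $v^n(y_j)\le-5\Theta$. Letting $j\to\infty$, we obtain
\begin{equation}\label{point}
v^n(x_*)\le-5\Theta\qquad\forall n\ge0.
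\end{equation}

Step 3. We extend \eqref{point} to all states. Let $\varphi(x):=-\kappa e^{-|x-x_*|/\kappa}$ with $\kappa:=1/(C_0+1)$. For $x\ne x_*$, we have $|\varphi'|\le1$, and so
\[
\varphi''+H(\varphi')-\varphi\le\big(-\kappa^{-1}+C_0+\kappa\big)e^{-|x-x_*|/\kappa}\le0.
\]
Since $R^n\ge0$, the bounded function $g:=v^n-\varphi$ satisfies $g''+\beta g'-g\ge0$ on each side of $x_*$, for some bounded $\beta$. Also $g(x_*)\le0$ by \eqref{point}. The maximum principle on each half-line gives $g\le0$, which proves (iii).
\end{proof}

\subsection{Discussion: The Scope of the Example}
The example has several equivalent forms.

\begin{Remark}
Let $b:(0,1)\to\R$ be the quantile function of $\nu$. The problem with $U=(0,1)$, drift $b(u)$ and $r\equiv0$ has the same Hamiltonian, the same iterates, and optimal value zero. Thus the conditions on the action space in \cite{HWZ} do not by themselves ensure convergence once $b$ is unbounded. Adding independent uncontrolled Brownian coordinates gives an example in every dimension.
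\end{Remark}

\begin{Remark}
The PIA can also fail from the initial guess zero. Put $g:=v^0$ and replace the reward by $-L(u)+ug'(x)+g''(x)-g(x)$. By It\^o's formula, this subtracts $g$ from the value of every control. The iterates started from zero are $v^n-g$, while the optimal value is $-g$.
\end{Remark}

The entropy is not the cause of the failure.

\begin{Remark}\label{rem:howard}
Theorem~\ref{thm:fail} also holds for Howard's algorithm without regularization, with the normalization $\min L=0$ and with $H(p):=\sup_u(up-L(u))$. The greedy action is then $H'(w')$, and policy evaluation is again \eqref{newton}. Apart from the smoothness and convexity of $H$ and the identity $H(0)=0$, the proof uses $H$ only through Lemma~\ref{lem:H}. Appendix~\ref{sec:app} proves that lemma in this case too.
\end{Remark}

The results leave some questions open. The cost in Theorem~\ref{thm:fail} is constructed together with the initial guess. We do not prove failure for an open set of initial guesses, nor for the particular costs $|u|^q$ with $1<q<2$. We have not optimized the exponent $10$. In dimension one, the bound $|H|\le C(1+p^2)\ln^\alpha(e+|p|)$ guarantees convergence for $\alpha\le1$ and does not for $\alpha\ge10$; the range in between is undecided.

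\appendix
\section{Derivation of Lemmas \ref{lem:H} and \ref{lem:start}}\label{sec:app}

\begin{proof}[Proof of Lemma~\ref{lem:H}]
All constants below are independent of $\tau\in\Tc_0$.

(i) The $k$-th term of the series for $L$ exceeds $y_k^+$ by an amount between $0$ and $2^{-k}\ln2$. Hence $0\le L-c_\tau-L_0\le1$. Put $D_k:=2^k(\tau_k-\tau_{k-2})$. On a bounded set and for large $k$, the $j$-th derivative of the $k$-th term is at most $C_jD_k^je^{-D_ka_k/2}$ in absolute value. So $L$ is smooth, and $L''>0$ since every term has a positive second derivative.

If $u_{k-2}<\eps_ku<u_k$ and $k$ is large, then $k\ln k\le\ln|u|\le2k\ln k$. Consequently,
\[
\frac{|u|}{\ln^{10}|u|}\le\frac{u_k}{k^{10}\ln k}\le\tau_k=|L_0'(u)|\le\frac{u_{k-2}}{(k-4)^6}\le\frac{|u|}{\ln^5|u|}.
\]
Integration gives the bounds in (i) for $L_0$. They imply that $c_\tau$ is bounded. Thus $|L-L_0|\le C$, and (i) follows.

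(ii) For large $|p|$, restrict the integral defining $H$ to a unit interval containing $p\ln^2|p|$. The upper bound on $L$ gives $H(p)\ge\frac12p^2\ln^2|p|$. For bounded $p$, $H$ is bounded below. Hence $H\ge\psi-C$.

The lower bound on $L$ shows that $L(u)\ge(1+|p|)|u|-C$ once $|u|\ge C'(1+|p|)\ln^{10}(e+|p|)$, for a large constant $C'$. Therefore
\[
up-L(u)\le C''(1+p^2)\ln^{10}(e+|p|)-|u|\qquad\forall u\in\R,
\]
which gives the upper bound on $H$. The bound on $H'$ follows from convexity.

(iii) If $\eps_kp\in Z_k$, then
\[
up-L_0(u)=u_k(|p|-s_k)-\phi(u-\eps_ku_k),
\]
where $\phi\ge0$ is convex, $\phi(0)=0$, $|\phi'|\ge1$ a.e., and $|\phi'|\le\tau_{k+2}$ on $[-1,1]$. Thus $1/\tau_{k+2}\le\int e^{-\phi}dy\le2$. Integration by parts gives
\[
\int|y|e^{-\phi(y)}dy\le\int y\phi'(y)e^{-\phi(y)}dy=\int e^{-\phi(y)}dy.
\]
Since $|L-L_0|\le C$ and $H'(p)$ is the mean of the Gibbs density, both estimates follow.

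(iv) By \eqref{Ldef}, (i) and dominated convergence, $L(u)$ and then $H(p)$ are continuous in $\tau$ for fixed $u$ and $p$. When differentiable convex functions converge pointwise to a differentiable limit, they and their derivatives converge locally uniformly.

In the setting of Remark~\ref{rem:howard}, the proofs of (i) and (ii) apply with suprema in place of integrals. In (iii), the maximizer $u=H'(p)$ satisfies $|u-\eps_ku_k|\le\phi(u-\eps_ku_k)\le2\|L-L_0\|$, and $|H(p)-u_k(|p|-s_k)|\le\|L-L_0\|$. In (iv), the maximizers stay in a bounded set, on which the convex functions $L$ converge uniformly.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:start}]
Take seven adjacent intervals, ordered from left to right, with
\[
|I_1|=\frac{6\Theta}{m_{n+2}},\qquad|I_2|=\omega_{n-1},\qquad|I_3|=\omega_n,\qquad|I_4|=\frac{6\Theta}{m_{n+3}},\qquad|G_i|=\frac1{u_nm_n}.
\]
They satisfy (W2) by \eqref{scales}. On their union $I=[A,E]$, choose a smooth nondecreasing $p$, constant near $A$ and near $E$, that satisfies (W1) with $\tau_k=m_k$. We may require in addition that
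\begin{itemize}
\item $p=-m_{n+2}+1$ on $I_1$, except on the last fraction $1/n$ of that interval;
\item $p\le0$ on $I_2$, except on a final subinterval of length $\omega_n$;
\item $p\le m_{n+3}+2$ on $I_4$.
\end{itemize}
Then $\int_{I_1}p\,dx=-6\Theta+o(1)$ and $\int_{I_4}p\,dx=6\Theta+o(1)$, while the integral of $|p|$ over the rest of $I$ is $o(1)$. By Lemma~\ref{lem:H},
\[
\int_{I_2}|H'(p)|\,dx=O(u_{n-2}\omega_{n-1}+u_{n-1}\omega_n)=O(n^{-2}\ln n),
\]
which gives (W3).

We now extend $p$ to the right of $E$. Let $Y$ solve $Y'=-\psi(Y)$ with $Y(0)=p(E)$. As $\psi\ge1$, it reaches zero at a finite time $T$, and $\int_0^TY\,dx\le M_0$. Set $p(E+x):=Y(\zeta(x))$, where $\zeta$ is smooth, $0\le\zeta'\le1$, $\zeta=0$ near $0$, and $\zeta=T$ for large $x$. If $\zeta$ is a sufficiently close smoothing of $\min\{x,T\}$, then $\int_E^\infty p\,dx\le M_0+1$. Extend $p$ to the left of $A$ by the mirror construction, with $p\le0$ there. The resulting $p$ is smooth and compactly supported, and $p'\ge-\psi(p)$ on $\R$.

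Let $v^0$ be the primitive of $p$ with $\sup v^0=-C_0$. By Lemma~\ref{lem:H} (ii),
\[
(v^0)''+H((v^0)')\ge-C_0\ge v^0.
\]
The function $v^0$ is convex on $I$, and $v^0(E)-v^0(A)=o(1)$. Hence its supremum is attained outside the interior of $I$, and $v^0\ge-C_0-M_0-2=-\Theta+3$ there. It follows that
\[
\inf v^0\ge-7\Theta+3-o(1),\qquad v^0(A)+\int_{I_4}p\,dx\ge5\Theta+3-o(1).
\]
For large $n$, this proves (W4) and the bounds on $v^0$.
\end{proof}

{\small
\begin{thebibliography}{99}
\bibitem{Bert} D.~P. Bertsekas. {\it Abstract Dynamic Programming}. Second edition, Athena Scientific, 2018.
\bibitem{DWYZ} S. Deng, J. Wang, X. Yu, and J. Zhang. Policy iteration convergence for exploratory stochastic control with controlled diffusion. arXiv:2612.40236.
\bibitem{GT} D. Gilbarg and N.~S. Trudinger. {\it Elliptic Partial Differential Equations of Second Order}. Springer, 2001.
\bibitem{GGKTZ} D.~A. Gomes, X. Guo, Y. Kim, H.~V. Tran, and Y.~P. Zhang. Newton's method and policy iterations for viscous Hamilton--Jacobi equations. arXiv:2611.15678.
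\bibitem{HWZ} Y.-J. Huang, Z. Wang, and Z. Zhou. Convergence of policy iteration for entropy-regularized stochastic control problems. arXiv:2209.07059.
\bibitem{JM} S.~D. Jacka and A. Mijatovi\'c. On the policy improvement algorithm in continuous time. {\it Stochastics}, 89, 2017.
\bibitem{Kaz} N. Kazamaki. {\it Continuous Exponential Martingales and BMO}. Lecture Notes in Mathematics 1579, Springer, 1994.
\bibitem{KSS} B. Kerimkulov, D. \v{S}i\v{s}ka, and {\L}. Szpruch. Exponential convergence and stability of Howard's policy improvement algorithm for controlled diffusions. {\it SIAM J. Control Optim.}, 58, 2020.
\bibitem{Kob} M. Kobylanski. Backward stochastic differential equations and partial differential equations with quadratic growth. {\it Ann. Probab.}, 28, 2000.
\bibitem{Kry} N.~V. Krylov. {\it Controlled Diffusion Processes}. Springer, 1980.
\bibitem{LL} J.-M. Lasry and P.-L. Lions. Nonlinear elliptic equations with singular boundary conditions and stochastic control with state constraints. {\it Math. Ann.}, 283, 1989.
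\bibitem{MWZ} J. Ma, G. Wang, and J. Zhang. Convergence analysis for entropy-regularized control problems: a probabilistic approach. arXiv:2406.10959.
\bibitem{Miao} L. Miao. Global Sobolev convergence of Howard iteration for finite-horizon controlled diffusions. arXiv:2609.15607.
\bibitem{Nag} M. Nagumo. \"Uber die Differentialgleichung $y''=f(x,y,y')$. {\it Proc. Phys.-Math. Soc. Japan}, 19, 1937.
\bibitem{PT} D. Possama\"i and L. Tangpi. A policy iteration algorithm for non-Markovian control problems. arXiv:2409.04037.
\bibitem{P81} M.~L. Puterman. On the convergence of policy iteration for controlled diffusions. {\it J. Optim. Theory Appl.}, 33, 1981.
\bibitem{PB} M.~L. Puterman and S.~L. Brumelle. On the convergence of policy iteration in stationary dynamic programming. {\it Math. Oper. Res.}, 4, 1979.
\bibitem{TWZ} H.~V. Tran, Z. Wang, and Y.~P. Zhang. Policy iteration for exploratory Hamilton--Jacobi--Bellman equations. arXiv:2406.00612.
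\bibitem{WZZ} H. Wang, T. Zariphopoulou, and X.~Y. Zhou. Reinforcement learning in continuous time and space: a stochastic control approach. {\it J. Mach. Learn. Res.}, 21, 2020.
\bibitem{WZ20} H. Wang and X.~Y. Zhou. Continuous-time mean--variance portfolio selection: a reinforcement learning framework. {\it Math. Finance}, 30, 2020.
\bibitem{WZ27} Z. Wang and Z. Zhou. Infinite-horizon policy iteration for controlled diffusions with unbounded coefficients. arXiv:2612.43583.
\end{thebibliography}
}
\end{document}
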